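# Robust Monotone Coordination Mechanisms Cannot Improve the Worst-Case Price of Anarchy of Selfish Routing, Even with Exact Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordination mechanism raises the latencies of a network so that selfish users end up paying less. On parallel links with affine latencies, such mechanisms beat the Price of Anarchy (PoA) of 4/3. Given an accurate prediction of the demand, they even make every equilibrium optimal, while losing only a factor of 2 if the prediction is wrong. Whether any uniform improvement is possible in general networks has remained open.

We answer this question negatively. We consider non-atomic routing, user equilibria, nondecreasing lower semicontinuous modified latencies, and any class of continuous nondecreasing latencies that contains the affine functions. For every finite $\rho$ and every $\alpha$ below the PoA of the class, we construct a *single-commodity* network and a demand $\bar r$ at which *every* $\rho$-robust modification has an equilibrium costing more than $\alpha$ times the optimum. Thus, if robustness must be bounded independently of the network, an exact prediction gives no better worst-equilibrium guarantee than leaving the network unchanged. Without predictions, the best engineered PoA that can be guaranteed on general networks is therefore the classical PoA: exactly $4/3$ for affine latencies and $\Theta(d/\ln d)$ for polynomials of degree $d$.

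With many commodities, we also show that bounded robustness forces the same lower bound on the *best* equilibrium, for almost every demand near the prediction.

## 1 Introduction

The *Price of Anarchy* [KP99] compares the worst equilibrium of a game with its social optimum. For non-atomic routing it is known exactly. It equals $4/3$ for affine latencies [RT02]. For any class of latencies that contains the constants, it equals the *Pigou bound* of the class, which is approached on two parallel links [Rou03, CSS04]. The natural next question is whether a designer can do better than this bound.

**Coordination Mechanisms.** A coordination mechanism [CKN09] replaces each latency function by a larger one. The added delay is real, so the equilibrium cost under the new latencies is compared with the optimum under the old ones.

Christodoulou, Mehlhorn and Pyrga [CMP14] showed that discontinuous latencies can improve this ratio even when the demand is unknown. They call its worst case over demands and equilibria the *engineered PoA*. On parallel links with affine latencies they brought it below $4/3$, by a margin that shrinks with the number of links. They left general networks, and latencies beyond the affine ones, open.

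**Predictions.** Christodoulou, Christoforidis, Sgouritsa and Vlachos gave the mechanism a prediction $\bar r$ of the demand. On parallel links, they make every equilibrium optimal when the prediction is correct, and keep the ratio bounded when it is not [CCSV26a]. The first guarantee is called *PoA-Consistency* and the second *robustness*.

For general games, they obtain bounded robustness together with *one* optimal equilibrium at $\bar r$ [CCSV26b]. They also prove that bounded robustness excludes PoA-Consistency exactly $1$. For non-atomic games, this leaves open the whole range between $1$ and the PoA.

Both lines of work lead to the same question: *can a robust coordination mechanism, with or without a prediction, guarantee anything better than the Price of Anarchy on all networks?*

### 1.1 Contributions

Throughout, modified latencies are nondecreasing and lower semicontinuous, and equilibria are the user equilibria used in [CMP14, CCSV26b]. The original latencies come from a class $\mathcal L$ of continuous nondecreasing functions that contains the affine ones. We write $\alpha(\mathcal L)$ for its PoA.

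#### 1.1.1 Impossibility Results

**PoA-Consistency.** Our main result (Theorem 1) is that no mechanism whose robustness is bounded independently of the network has PoA-Consistency below $\alpha(\mathcal L)$. One commodity suffices. Leaving the latencies unchanged achieves $\alpha(\mathcal L)$ at every demand, so the bound is tight. Accepting a larger finite robustness does not improve it at all.

**Engineered PoA.** It follows that the best engineered PoA that can be guaranteed on all single-commodity networks is exactly $\alpha(\mathcal L)$ (Corollary 1). This settles the general-network problem of [CMP14] for guarantees that do not depend on the network.

**Error tolerance.** One may instead hope that users settle on a good equilibrium. With many commodities, this hope depends on the prediction being exact. Theorem 2 gives networks in which, under any modification with a given finite robustness, *every* equilibrium has ratio close to $\alpha(\mathcal L)$ or worse, for almost every demand near the prediction.

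| Prediction | Equilibrium | Previous lower bound | This paper |
|---|---|---|---|
| None | Worst | $1.191$, on two links [CMP14] | $4/3$, one commodity |
| Exact | Worst | Exactly $1$ is impossible with bounded robustness [CCSV26b] | $4/3$, one commodity, bounded robustness |
| Arbitrarily small error | Best | $7/6$ in networks, for $1$-consistent mechanisms [CCSV26b] | $4/3$, many commodities, bounded robustness |

*Table 1: Lower bounds for affine latencies. Each bound in the last column is a supremum over networks and is tight.*

Our networks depend on the robustness bound and on the desired accuracy. Those of Theorem 1 are very large and contain directed cycles. We do not exclude improvements that vanish with the size of the network, and we make no claim about the best equilibrium in single-commodity networks.

#### 1.1.2 Techniques

**Spending the rebates.** Consider two parallel links with latencies $x$ and $1$, and one unit of demand. Let the latency of the first link jump to $1$ when its load exceeds $1/2$. Its users then pay $1/2$, while a newcomer would pay $1$. We call the difference a *rebate*.

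A user who holds rebates on two distant edges is willing to travel a long way between them, because a shorter route that misses one of the edges forfeits its rebate. We build an equilibrium in which users spend essentially the designer's whole gain on such travel.

The network consists of many parallel *lanes*, each a series of two-link gadgets. Cheap two-way *rungs* join the lanes in a random pattern. Starting from a potential minimizer, we let pairs of users exchange lanes across unused rungs. This changes no other load. The network has few short cycles, so a user cannot avoid a rung while keeping edges on both sides of it.

**Handling every mechanism.** The designer could block the rungs, or isolate a few lanes and improve only those. To prevent this, we string the rungs into long paths that become indispensable at two much larger demands. Robustness and monotonicity then keep a constant fraction of these paths cheap. By expansion, every large set of lanes has many cheap rungs inside it and many leading out of it.

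### 1.2 Further Related Work

**Coordination mechanisms.** The closest result is [CCSV26b, Theorems 5–7]. There, two users block each other in a swapped position, and the cheap resource that permits the swap is protected by a commodity of its own. Our exchanges, and the use of other demands to protect cheap edges, develop that idea. The new difficulties are to use a single commodity, to accumulate many cheap exchanges, and to reach the full Pigou bound against an arbitrary modification. Further mechanisms for parallel links appear in [WYC16].

**Capacities and approximate equilibria.** Correa, Schulz and Stier-Moses [CSS04] showed that saturated edges can trap users in bad equilibria, even though a potential minimizer satisfies the Pigou bound. There the capacities belong to the instance, whereas our designer chooses all discontinuities after seeing the network. Kleer and Schäfer [KS16] and Cheng and Jiang [CJ26] study how the cost changes when the equilibrium condition is perturbed or relaxed. Our equilibria are exact.

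**Other interventions.** Cole, Dodis and Roughgarden [CDR06] study constant taxes that count towards the social cost. For Stackelberg routing, Bonifaci, Harks and Schäfer [BHS10] showed that guarantees known for special topologies fail in general networks.

## 2 Model and Notation

**Routing games.** A network is a directed graph, possibly with parallel edges, with a latency function $\ell_e$ on each edge. Each commodity routes its demand over simple paths from its origin to its destination. A flow $f$ assigns a mass to each path and induces loads $f_e$. Its cost is $C(f)=\sum_e f_e\ell_e(f_e)$, and $C_{opt}(r)$ is the minimum cost at demand $r$.

A class $\mathcal L$ is *admissible* if its members are nonnegative, continuous and nondecreasing, and it contains every affine function with nonnegative coefficients. Its Pigou bound is

$$\alpha(\mathcal L)=\sup\left\{\frac{r\ell(r)}{x\ell(x)+(r-x)\ell(r)}:\ \ell\in\mathcal L,\ r\ell(r)>0,\ 0\le x\le r\right\}.$$

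Every routing game with latencies in $\mathcal L$ has PoA at most $\alpha(\mathcal L)$ [Rou03, CSS04]. For polynomials of degree at most $d\ge1$ with nonnegative coefficients, $\alpha(\mathcal L)=(1-d(d+1)^{-(d+1)/d})^{-1}$.

**Modifications and equilibria.** A *modification* consists of nondecreasing, lower semicontinuous, real-valued functions $\hat\ell_e\ge\ell_e$. We write $\hat\ell_e(x+)$ for the right limit, and $\hat C(f)=\sum_e f_e\hat\ell_e(f_e)$.

A flow is a *user equilibrium* [BS94], or simply an *equilibrium*, if for every used path $p$ and every path $p'$ of the same commodity,

$$\sum_{e\in p\setminus p'}\hat\ell_e(f_e)\ \le\sum_{e\in p'\setminus p}\hat\ell_e(f_e+).\tag{1}$$

This is the definition in [CMP14, CCSV26b], after cancelling the common edges. Equilibria always exist [BS94]. The *engineered PoA* of a modification is the supremum of $\hat C(f)/C_{opt}(r)$ over demands $r$ and equilibria $f$ at $r$.

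**Learning-augmented mechanisms.** A mechanism maps a network and a predicted demand $\bar r$ to a modification. Its *PoA-Consistency* is the supremum of $\hat C(f)/C_{opt}(\bar r)$ over networks, predictions and equilibria $f$ at $\bar r$.

We call a modification *$\rho$-robust* if at every demand $r$ *some feasible flow* $g$ satisfies $\hat C(g)\le\rho\,C_{opt}(r)$. A mechanism is $\rho$-robust if all its outputs are. Both robustness notions of [CCSV26b] imply this one, so our lower bounds apply to both.

**Prices.** For one commodity, the convex potential $\sum_e\int_0^{f_e}\hat\ell_e(x)\,dx$ has an acyclic minimizer $f$. The optimality conditions for convex-cost flows [Roc84] provide vertex *prices* $\pi$. Writing $\Delta_e=\pi(v)-\pi(u)$ for $e=(u,v)$, they satisfy

$$\Delta_e\le\hat\ell_e(f_e+)\ \text{ for all } e,\qquad \Delta_e\ge\hat\ell_e(f_e)\ \text{ if } f_e>0.\tag{2}$$

In particular, $f_e\Delta_e\ge0$ for every edge, and prices do not decrease along a used path.

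## 3 PoA-Consistency

This section proves the main result.

**Theorem 1.** *Let $\mathcal L$ be admissible, $1\le\rho<\infty$ and $\alpha<\alpha(\mathcal L)$. There are a single-commodity network with latencies in $\mathcal L$ and a demand $\bar r$ such that every $\rho$-robust modification has an equilibrium $f'$ at demand $\bar r$ with $\hat C(f')>\alpha\,C_{opt}(\bar r)$.*

**Corollary 1.** *Let $\mathcal L$ be admissible and $1\le\alpha<\alpha(\mathcal L)$. On some single-commodity network with latencies in $\mathcal L$, every modification has engineered PoA greater than $\alpha$.*

*Proof.* A modification with engineered PoA at most $\alpha$ is $\alpha$-robust. Apply Theorem 1 with $\rho=\alpha$. ∎

We derive Theorem 1 from a quantitative statement.

**Proposition 1.** *Let $\ell$ be nonnegative, continuous and nondecreasing with $\ell(1)=1$, and let $c=\min_{0\le x\le1}(x\ell(x)+1-x)$. For every finite $\rho\ge1$ and integer $T\ge2$ there are a single-commodity network, whose latencies are $\ell$ or affine, and a demand $\bar r$ such that:*

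1. *$C_{opt}(\bar r)\le\bar r\,(Tc+1)$;*
2. *every $\rho$-robust modification has an equilibrium $f'$ at $\bar r$ with $\hat C(f')\ge\bar r\,\big(T\ell(1-1/T)-6\big)$.*

*Proof of Theorem 1.* Choose a function in $\mathcal L$ and a demand whose Pigou ratio exceeds $\alpha$. Changing the units of flow and time preserves affine functions and all cost ratios. We may therefore assume that this demand is $1$, that $\ell(1)=1$, and that $1/c>\alpha$. The ratio in Proposition 1 tends to $1/c$ as $T\to\infty$. ∎

The rest of the section proves Proposition 1. Section 3.1 defines the network. Section 3.2 shows that robustness keeps many rungs cheap. Section 3.3 deduces that most users see nearly the same prices. Section 3.4 constructs the equilibrium.

### 3.1 The Network

Define, in this order,

$$\delta=\frac1T,\quad \Lambda=4\rho T,\quad Z=24T\Lambda,\quad D=240\rho T,\quad \beta=\frac1{4D},\quad \gamma=\frac{\delta}{4(T+1)^T},$$

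$$a=\frac{\gamma^2}{4Z},\quad K=\left\lceil\frac{11D}{a^2\beta}\right\rceil,\quad y=\frac{\gamma}{8K},\quad \theta=\frac13\left(\frac{\beta y^2}{Z}\right)^2,\quad k=\left\lceil\frac{640}{\theta^2}\right\rceil,$$

$$M=8Dk,\quad h=\frac{\theta\delta}{16DM},\quad U=\left\lceil\frac{48\Lambda}{\theta yh}\right\rceil,\quad N=3TU(k+1)+T,$$

$$h_1=h,\quad h_2=Mh,\quad R_1=640Dk^2hN,\quad R_2=640Dk^2MR_1.$$

We will use the following immediate consequences:

$$\theta\le\frac{a^2\beta}2,\qquad 2Kh\le\delta,\qquad 6\gamma<\delta,\qquad \frac{6\Lambda}U\le\frac{\gamma h}8,$$

$$T\le hN,\qquad N\le4TU(k+1)\le8TUk,\qquad R_1,R_2\ge4.$$

Finally, let $n$ be large in terms of all these constants, and put $\bar r=2n$.

**Layers and rungs.** The vertices form layers $V_0=\{s\},V_1,\dots,V_{N-1},V_N=\{t\}$. Each inner layer has $2n$ vertices, paired into $n$ *rungs*. A rung has a left end and a right end. It carries an edge of *class 1* from left to right and an edge of *class 2* from right to left. Every other edge goes from one layer to the next, across one of the $N$ *gaps*.

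In each inner layer, the vertices have distinct *lane labels* from $[2n]$. The rungs have distinct *1-labels* from $[n]$ and distinct *2-labels* from $[n]$. Lemma 1 below chooses these labels.

**Windows and stages.** There are $T$ *Pigou gaps*, and all other gaps are *ordinary*. A *window* consists of $k+1$ consecutive ordinary gaps and the $k$ layers between them. A *block* is a sequence of $U$ consecutive windows with disjoint gaps. From $s$ to $t$, the following pattern repeats for $j=1,\dots,T$:

$$\underbrace{\text{a block},\ \ \text{a Pigou gap},\ \ \text{a block}}_{\text{stage } j},\qquad \text{a block } S_j.$$

**Lanes.** For each label in $[2n]$, a *lane* runs from $s$ to $t$ through the vertices with that label. In an ordinary gap it has one edge, of latency $x/N$. In a Pigou gap it has two parallel edges, of latencies $\ell(x)$ and $1$. Lane edges have *class 0*.

**Chains.** For $q\in\{1,2\}$ and each label in $[n]$, a *$q$-chain* runs from $s$ to $t$. In every inner layer it traverses the class-$q$ edge of the rung with that $q$-label. It crosses each gap by a new edge, also of class $q$. Every edge of class $q$ has latency $h_q(1+x/R_q)$, increased by $1$ if it lies in a Pigou gap.

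This completes the network. A simple $s$–$t$ path visits the layers in order, using one edge in each gap and at most one in each layer. Hence it has fewer than $2N$ edges.

Sending one unit along every lane, split optimally in the Pigou gaps, proves part 1 of Proposition 1.

Call a rung *separating* if its ends are not joined by an undirected path of at most $4N$ edges that avoids $s$, $t$ and both edges of the rung. For a set of lanes or of $q$-chains, let $\mu$ denote its density in $[2n]$ or $[n]$, respectively.

**Lemma 1 (Mixing Lemma).** *For large $n$, the labels can be chosen so that the following holds. For every window, all sets $A,A'$ of lanes, and all sets $B_1$ of 1-chains and $B_2$ of 2-chains, the window has at least*

$$\big(\mu(A)\mu(A')\mu(B_1)\mu(B_2)-\theta\big)\,kn$$

*separating rungs with left end on $A$, right end on $A'$, 1-label in $B_1$ and 2-label in $B_2$.*

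Random labels have this property, as we show in Appendix A. Fix such labels.

### 3.2 Consequences of Robustness

Fix a $\rho$-robust modification. Let $f$ and $\pi$ be an acyclic potential minimizer at demand $\bar r$ and its prices. Fix a path decomposition of $f$, and view it as a population of *users*. The *share* of a set of users is its mass divided by $\bar r$, and $\mathbb E$ denotes the average over users.

**Lemma 2.** *$\sum_e f_e\Delta_e\le\Lambda\bar r$.*

*Proof.* At demand $2\bar r$, sending two units along each lane through its constant edges costs at most $T+2\le2T$ per unit. So some flow $g$ of value $2\bar r$ has $\hat C(g)\le\Lambda\bar r$.

Every edge satisfies $\Delta_e(g_e-f_e)\le g_e\hat\ell_e(g_e)$. Indeed, by (2), $\Delta_e\le\hat\ell_e(g_e)$ if $g_e>f_e$, and $\Delta_e\ge0$ if $g_e<f_e$. Therefore

$$\sum_ef_e\Delta_e=\bar r\,(\pi(t)-\pi(s))=\sum_e\Delta_e(g_e-f_e)\le\Lambda\bar r.\qquad∎$$

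For $q\in\{1,2\}$, sending $R_q$ units along every $q$-chain costs at most $4Nh_q+T\le5Nh_q$ per unit. Hence some flow $g^q$ of value $nR_q$ satisfies

$$\hat C(g^q)\le5\rho Nh_q\,nR_q\le\frac U6\,Dkh_q\,nR_q.$$

Call a window $W$ *good* if

$$\sum_{e\in W}f_e\Delta_e\le\frac{6\Lambda}{U}\,\bar r\tag{3}$$

and, for both $q=1$ and $q=2$,

$$\sum_{e\in W}g^q_e\,\hat\ell_e(g^q_e)\le Dkh_q\,nR_q.\tag{4}$$

Windows are edge-disjoint, so each of these three conditions fails for at most $U/6$ windows. Thus every block contains at least $U/2$ good windows.

**Lemma 3 (Cheap chains).** *For every good window $W$ and $q\in\{1,2\}$, there is a set $B_q$ of $q$-chains with $\mu(B_q)\ge\beta$ whose rung edges in $W$ satisfy $\sum_e\hat\ell_e(1)\le4Dkh_qn$.*

*Proof.* The window has at most $10kn$ edges. By the choice of $R_1$ and $R_2$, those of class less than $q$ have latency at least $(640Dk^2h_q/R_q)\,x$. By (4), their squared loads under $g^q$ sum to at most $nR_q^2/(640k)$. By Cauchy–Schwarz, their loads sum to at most $nR_q/8$.

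If $q=1$, the edges of class 2 have latency at least $Mh$. By (4), their loads sum to at most $DknR_1/M=nR_1/8$.

So at least $3nR_q/4$ units of $g^q$ cross $W$ using only edges of class $q$. Each such unit follows a single $q$-chain through $W$. Let $z_b$ be the amount following chain $b$. Its $k$ rung edges cost at least $kh_qz_b^2/R_q$, so (4) gives $\sum_bz_b^2\le DnR_q^2$.

Put $B_q=\{b:z_b\ge R_q/4\}$. These chains carry at least $nR_q/2$ units, so Cauchy–Schwarz gives $|B_q|\ge n/(4D)=\beta n$. Each of their rung edges in $W$ has load at least $R_q/4\ge1$. By monotonicity, it contributes at least $(R_q/4)\hat\ell_e(1)$ to the left side of (4). The claimed bound follows. ∎

### 3.3 Concentration of Prices

Let $W$ be a good window. A user is *steady* in $W$ if the price rises by less than $h/8$ along her route through $W$. By (3) and Markov's inequality, the users who are not steady have share at most $\gamma$.

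By (2), a used edge of class 1 or 2 has $\Delta_e\ge h$. A steady user therefore follows one lane through $W$. Her *height* is the price of the vertex at which she enters $W$. The prices along her lane in $W$ are at least her height, and exceed it by less than $h/8$.

**Lemma 4.** *If a set of users who are steady in a good window has share at least $\phi>0$, then the lanes that carry mass at least $\phi/2$ of this set have density at least $\phi^2/(4Z)$.*

*Proof.* Let $z_\lambda$ be the mass of the set on lane $\lambda$. Each of the lane's $k+1$ edges in the window has $f_e\Delta_e\ge z_\lambda^2/N$. By (3),

$$\sum_\lambda z_\lambda^2\le\frac N{k+1}\cdot\frac{6\Lambda}U\,\bar r\le Z\bar r.$$

There are $\bar r$ lanes, so those with $z_\lambda\ge\phi/2$ carry mass at least $\phi\bar r/2$. Apply Cauchy–Schwarz. ∎

**Lemma 5.** *For every good window there is an interval of length at most $Kh$ such that all users, except for a share of at most $3\gamma$, are steady and have height in this interval.*

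We call these users *typical* in the window.

*Proof.* Let $\pi_-$ be the smallest height such that the steady users of height at most $\pi_-$ have share at least $\gamma$. Define $\pi_+$ symmetrically from above. The steady users with height outside $[\pi_-,\pi_+]$ have share less than $2\gamma$. It remains to bound $\pi_+-\pi_-$.

Let $A$ be the set of lanes of steady users of height at most $\pi_-$. Let $A'$ be the set of lanes of steady users of height at least $\pi_+$. By Lemma 4, both have density at least $a$.

Apply Lemma 1 with $B_1$ from Lemma 3 and with all 2-chains. It gives at least $a^2\beta kn/2$ rung edges of class 1 that lead from $A$ to $A'$ and belong to $B_1$. Each of them has $\Delta_e\ge\pi_+-\pi_--h/8$.

On the other hand, every edge satisfies $\Delta_e\le\hat\ell_e(1)+f_e\Delta_e$. This follows from (2) if $f_e<1$, and from $\Delta_e\ge0$ if $f_e\ge1$. Summing over our edges, and using Lemma 3 and (3), gives $\sum_e\Delta_e\le5Dkhn$. Hence

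$$\pi_+-\pi_-\le\frac h8+\frac{10Dh}{a^2\beta}\le Kh.\qquad∎$$

The first consequence is that the designer cannot appreciably lower the price of a stage. Let $P_j$ be the rise in price along a user's route through stage $j$.

**Lemma 6.** *For every $j$, $\ \mathbb E[\min\{P_j,1\}]\ge\ell(1-\delta)-2\delta$.*

*Proof.* Choose a good window in each of the two blocks of stage $j$. All users except for a share of at most $6\gamma<\delta$ are typical in both.

In the Pigou gap, the edges with latency $\ell$ and load below $1-\delta$ carry a share of at most $1-\delta$. Every other used edge of that gap has $\Delta_e\ge\ell(1-\delta)$. So some user who is typical in both windows gains at least $\ell(1-\delta)$ in height between them.

By Lemma 5, every user who is typical in both windows then gains at least $\ell(1-\delta)-2Kh\ge\ell(1-\delta)-\delta$. This is a lower bound on her $P_j$, and it is at most $1$. The remaining users have share less than $\delta$ and satisfy $P_j\ge0$. ∎

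The second consequence is that every large set of users can exchange lanes among themselves, using rungs that nobody else uses.

**Lemma 7 (Exchange Lemma).** *Let $W$ be a good window and $H$ a set of users of share at least $4\gamma$. Some layer of $W$ has at least $\theta n$ separating rungs with the following properties:*

1. *each end of the rung lies on a lane that carries mass at least $y$ of steady users from $H$;*
2. *both edges $e$ of the rung satisfy $f_e=0$ and $h/2\le\hat\ell_e(y)-\Delta_e\le\delta$.*

*Proof.* The typical users of $H$ have share at least $\gamma$. Split the interval of Lemma 5 into $4K$ pieces of length at most $h/4$. The typical users of $H$ with height in one of these pieces have share at least $\gamma/(4K)=2y$. By Lemma 4, the lanes carrying mass at least $y$ of them form a set $A$ with $\mu(A)\ge y^2/Z$.

Apply Lemma 1 with $A'=A$ and the sets $B_1,B_2$ of Lemma 3. By the definition of $\theta$, it gives at least $2\theta kn$ separating rungs, and these satisfy property 1.

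By Lemma 3, the values $\hat\ell_e(1)$ on both edges of all these rungs sum to at most $8DMhkn=\theta kn\cdot\delta/2$. So at least $\theta kn$ of the rungs have $\hat\ell_e(1)\le\delta/2$ on both edges. One of the $k$ layers contains at least $\theta n$ of them.

Each edge of such a rung has $|\Delta_e|<h/4+h/8<h/2$. Its latency is at least $h$, so (2) forces $f_e=0$. Finally, $h\le\hat\ell_e(y)\le\delta/2$, which gives property 2. ∎

### 3.4 The Inefficient Equilibrium

**Types and allowances.** The *rebate* on an edge used by $f$ is $\Delta_e-\hat\ell_e(f_e)\ge0$. Let $\sigma_j$ be a user's total rebate in stage $j$, and let $\tau_j$ be $\min\{\sigma_j,1\}$ rounded down to a multiple of $\delta$. Her *type* is $(\tau_1,\dots,\tau_T)$. There are at most $(T+1)^T$ types.

For $0\le j\le T$, put

$$X_j=\tau_1+\dots+\tau_j,\qquad Y_j=\min\big\{X_j,\ \max\{X_T-1,0\}\big\}.$$

The user's *allowance* in block $S_j$ is $Y_j-Y_{j-1}\in[0,1]$. For $1\le j\le T$ we have

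$$Y_j\le X_j,\qquad Y_T-Y_{j-1}\le X_T-X_j,\qquad Y_T\ge X_T-1.\tag{5}$$

Only the middle inequality needs an argument. It is clear if $Y_{j-1}=Y_T$. Otherwise $Y_{j-1}=X_{j-1}$ and $Y_T=X_T-1$, and it follows from $\tau_j\le1$.

A user's cost in stage $j$ is $P_j-\sigma_j$. Being nonnegative, it is at least $\min\{P_j,1\}-\min\{\sigma_j,1\}$, and hence at least $\min\{P_j,1\}-\tau_j-\delta$. Summing over the stages and applying Lemma 6 gives

$$\hat C(f)/\bar r\ \ge\ T\ell(1-\delta)-3-\mathbb E[X_T].\tag{6}$$

**Exchanges.** We now change the users' routes. Consider a rung $\{u,v\}$ from Lemma 7. Take mass $y$ of steady users from $H$ on the lane of $u$, and the same mass on the lane of $v$, and pair them up. In each pair, both users follow their own route up to the rung, cross it, and finish along the partner's route.

This *exchange* puts load $y$ on both edges of the rung and changes no other load. The routes remain simple, since steady users used no rung in this window. We call the two edges *exchange edges*, and say that a user of such an edge $e$ *wastes* $\hat\ell_e(y)-\Delta_e$.

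Process the good windows of $S_1,\dots,S_T$ in order from $s$ to $t$. While processing $S_j$, call a user *hungry* if her waste so far in $S_j$ is at most her allowance minus $\delta$. In each good window, apply the following rule once.

> If the hungry users of some type have share at least $4\gamma$, let $H$ be the hungry users of one such type, and perform an exchange on every rung given by Lemma 7. Otherwise do nothing.

Earlier exchanges do not alter the distribution of routes inside the current window, so Lemma 7 still applies. Its rungs lie in one layer and hence involve distinct lanes, so the exchanges do not interfere with one another.

Partners have the same type, and the exchanges occur outside the stages. Thus each new route, with its rebates recomputed, still has that type. Neither partner's route has an exchange edge beyond the current window, and an exchange adds at most $\delta$ to each partner's waste. Hence no user ever exceeds her allowance in any block.

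Let $f'$ be the final flow.

**Claim 1.** *$\hat C(f')\ge\bar r\,(T\ell(1-\delta)-6)$.*

*Proof.* Whenever the rule acts, the average waste rises by at least $\theta n\cdot2y\cdot(h/2)/\bar r=\theta yh/2$. Allowances are at most $1$, so the rule acts at most $2/(\theta yh)<U/2$ times in $S_j$. Hence in some good window of $S_j$ it does nothing, and from then on nothing changes in that block.

At that point, the hungry users of all types together have share at most $4\gamma(T+1)^T=\delta$. Every other user is within $\delta$ of her allowance. So the average waste in $S_j$ is at least $\mathbb E[Y_j-Y_{j-1}]-2\delta$. By (5), the average total waste is at least $\mathbb E[X_T]-3$.

The values $\Delta_e$ on the two edges of a rung cancel, so the total waste is exactly $\hat C(f')-\hat C(f)$. Adding (6) proves the claim. ∎

**Claim 2.** *The flow $f'$ is an equilibrium.*

*Proof.* Put

$$w_e=\hat\ell_e(f'_e)-\Delta_e,\qquad w_e^+=\hat\ell_e(f'_e+)-\Delta_e.$$

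Since $f'_e\ge f_e$, (2) gives $w_e^+\ge0$ on every edge. Let $p$ be a path used by $f'$, and let $p'$ be any simple $s$–$t$ path. The sums of $\Delta_e$ over $p\setminus p'$ and over $p'\setminus p$ are equal. To prove (1), it therefore suffices to show

$$\sum_{e\in p\setminus p'}w_e\le0.\tag{7}$$

Each edge of $p$ is of one of two kinds. On an exchange edge, $w_e$ is the waste. Any other edge of $p$ is used by $f$ and has $f'_e=f_e$, so $w_e$ is minus the rebate.

*Every prefix and every suffix of $p$ has $w$-sum at most $0$.* This is clear if it contains no exchange edge. Suppose that the last exchange edge of a prefix lies in $S_j$. Then the prefix wastes at most $Y_j$ and contains stages $1,\dots,j$, whose rebates total at least $X_j$. Suppose that the first exchange edge of a suffix lies in $S_j$. Then the suffix wastes at most $Y_T-Y_{j-1}$ and contains stages $j+1,\dots,T$, whose rebates total at least $X_T-X_j$. In both cases (5) applies.

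If $p$ and $p'$ share no edge, this already proves (7). Otherwise, let $e_1$ and $e_2$ be their first and last common edges.

*Every exchange edge $(u,v)$ of $p$ strictly between $e_1$ and $e_2$ belongs to $p'$.* Suppose not. Let $v_1$ be the head of $e_1$ and $v_2$ the tail of $e_2$. Both paths visit the layers in order, and each uses at most one edge in a layer. There are two cases.

- If $p'$ uses $(v,u)$, walk from $u$ backwards along $p$ to $v_1$, and then along $p'$ to $v$.
- If it does not, walk from $u$ backwards along $p$ to $v_1$, along $p'$ to $v_2$, and backwards along $p$ to $v$.

Either walk joins $u$ to $v$, has at most $4N$ edges, and avoids $s$, $t$ and both edges of the rung. This is impossible, because the rung is separating.

Consequently, $p\setminus p'$ consists of the prefix before $e_1$, the suffix after $e_2$, and some edges that are not exchange edges. Each of the three parts has $w$-sum at most $0$, which proves (7). ∎

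Claims 1 and 2 prove part 2 of Proposition 1, and with it Theorem 1.

**Remark 1 (Robustness is needed).** If only the demand $\bar r$ matters, the optimum can be enforced [CMP14]. In a single-commodity network one can also exclude all other equilibrium loads, as follows.

Take an acyclic optimal flow $f^*$, and order the vertices of its support topologically as $v_1,v_2,\dots$. On a support edge leaving $v_i$, add a constant $J_i$ to the latency at loads above $f_e^*$. On any other edge, add $J_0$ at all positive loads. Choose $J_i>\sum_e\ell_e(\bar r)+\sum_{i'>i}J_{i'}$ for every $i\ge0$.

No equilibrium leaves the support. If an equilibrium differs from $f^*$, take the first vertex $v_i$ at which the outgoing loads differ. One outgoing edge is above its optimal load and another is below it. A user of the former gains by switching to the latter and continuing along the support, a contradiction. So PoA-Consistency $1$ is attainable when no robustness is required.

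**Remark 2 (Randomization).** The proof uses robustness only at the three demands $2\bar r$, $nR_1$ and $nR_2$. Suppose a random modification is $\rho$-robust in expectation at each demand. With probability at least $1-\epsilon$, it is $(3\rho/\epsilon)$-robust at all three. Building the network for $3\rho/\epsilon$ shows that the expected ratio of its worst equilibrium at $\bar r$ is at least $(1-\epsilon)\alpha$.

## 4 Error Tolerance

Theorem 1 concerns the worst equilibrium. For polynomial latencies and an exact prediction, the *best* equilibrium can be made optimal with bounded robustness [CCSV26b, Theorem 1]. That paper also shows that such $1$-consistent mechanisms can lose a constant factor under arbitrarily small errors (its Theorems 8–10).

We now show that, with many commodities, bounded robustness alone forces the loss of the entire gain. No assumption on consistency is needed.

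**Theorem 2.** *Let $\mathcal L$ be admissible, $1\le\rho<\infty$ and $\alpha<\alpha(\mathcal L)$. There are a multi-commodity network with latencies in $\mathcal L$, a demand $\bar r$ and a neighborhood $Q$ of $\bar r$ with the following property. For every $\rho$-robust modification and almost every $r\in Q$, every equilibrium $f$ at $r$ has $\hat C(f)>\alpha\,C_{opt}(r)$.*

*Proof.* As before, normalize so that $\ell(1)=1$ and $c=x^*\ell(x^*)+1-x^*$ satisfies $1/c>\alpha$, where $x^*\in[0,1]$.

Take a directed path $e_1,\dots,e_m$, with $m\ge2$ and latency $\ell$ on every edge. Add a direct edge of constant latency $m$ from its first vertex to its last. Commodity $0$ travels between these two vertices. For $1\le i\le m$, commodity $i$ travels from the tail of $e_i$ to its head, so it can use only $e_i$.

For a small $\xi\in(0,1/3)$, let $\bar r=(1,\xi,\dots,\xi)$, and let $Q$ be the set of demands within $\xi$ of $\bar r$ in every coordinate. Sending $\min\{x^*,r_0\}$ units of commodity $0$ along the path shows that, for $r\in Q$,

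$$C_{opt}(r)\le m\big((x^*+2\xi)\,\ell(x^*+2\xi)+1+\xi-x^*\big).\tag{8}$$

Fix a $\rho$-robust modification. The demand consisting of two units of commodity $i$ alone gives $\hat\ell_{e_i}(2)\le\rho\,\ell(2)$.

By monotonicity, the set $\Gamma_i$ of discontinuities of $\hat\ell_{e_i}$ is countable. So for almost every $r\in Q$, we have $r_i-r_j\notin\Gamma_i-\Gamma_j$ for all distinct $i,j\ge1$. Fix such an $r$. For any $x$, at most one index $i$ then has $x+r_i\in\Gamma_i$.

Consider an equilibrium in which commodity $0$ sends $x$ units along the path. If $x=r_0$, each of its users pays at least $m\ell(1-\xi)$. Otherwise the direct edge is used, and its users pay at least $m$. Since $x+r_i<2$ for all $i$, condition (1) gives

$$m\le\sum_i\hat\ell_{e_i}\big((x+r_i)+\big)\le\sum_i\hat\ell_{e_i}(x+r_i)+\rho\,\ell(2),$$

so the users of the path pay at least $m-\rho\,\ell(2)$. In both cases,

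$$\hat C(f)\ge(1-\xi)\min\{m\ell(1-\xi),\ m-\rho\,\ell(2)\}.$$

The ratio of this bound to (8) tends to $1/c>\alpha$ as $\xi\to0$ and $m\to\infty$. ∎

## A Proof of the Mixing Lemma

We follow the standard argument that sparse random graphs expand and have few short cycles. Choose the three labelings of every inner layer uniformly and independently. All parameters other than $n$ are fixed, and $O(\cdot)$ may depend on them.

**Counting rungs.** Fix a window and sets $A,A',B_1,B_2$. Let $F$ count the rungs of the window that have the required labels, whether separating or not. A given rung is counted with probability

$$\frac{|A||A'|-|A\cap A'|}{2n(2n-1)}\,\mu(B_1)\mu(B_2)\ \ge\ \mu(A)\mu(A')\mu(B_1)\mu(B_2)-\frac1{2n}.$$

Reveal the $4kn$ labels of the window one at a time. For any two possible values of the next label, a transposition matches the corresponding completions of the labeling. It affects at most two rungs. So the Doob martingale of $F$ has differences at most $2$, and Azuma's inequality gives

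$$\Pr\big[F\le\mathbb EF-\theta kn/2\big]\le\exp(-\theta^2kn/128)\le e^{-5n}.$$

There are $2^{6n}$ choices of the four sets and $3TU$ windows. Since $2^6<e^5$, with probability $1-o(1)$ all choices satisfy

$$F\ \ge\ \big(\mu(A)\mu(A')\mu(B_1)\mu(B_2)-\theta/2\big)kn-k/2.\tag{9}$$

**Separating rungs.** Delete $s$ and $t$, contract every rung to a node, and treat the two parallel edges of a lane in a Pigou gap as one edge. Every node then has degree at most $8$. Between consecutive inner layers, the edges of each class form a uniformly random bijection, independently across classes and gaps.

Explore this graph from a fixed rung to distance $4N$, revealing one edge at a time. This reveals $O(1)$ edges. The far end of each is uniform among at least $n-O(1)$ candidates, so it lies in an already discovered rung with probability $O(1/n)$. If this never happens, the explored graph is a tree and the rung is separating.

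The expected number of non-separating rungs is therefore $O(1)$. With probability $1-o(1)$ there are at most $\sqrt n$ of them. For large $n$ we have $k/2+\sqrt n\le\theta kn/2$, so removing them from the count in (9) proves Lemma 1. ∎
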